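\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\users}{\mathcal{U}}
\newcommand{\facs}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}

\begin{document}

\title{Bounding the Price-of-Fair-Sharing of Every Covering Integer Program by its Threshold Set Cover Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Sets and the Price-of-Fair-Sharing}
\institute{}
\maketitle

\begin{abstract}
Suppose that the cost of a shared service is given by a \emph{covering integer program} (CIP). The \emph{price-of-fair-sharing} compares this cost with the largest revenue that can be collected under the core property. Aarts, Dentes, Wu, \& Shmoys bounded the price in terms of the sparsity of the constraint matrix, but the wireless instances that motivate the problem are dense. We show that the price is governed by the order in which each user ranks the facilities. Let $\gamma$ be the largest integrality gap of a set cover instance obtained by thresholding rows of the matrix. For arbitrary real contributions, requirements, and costs, both the price-of-fair-sharing and the integrality gap of the knapsack-cover LP are $\bigO{\gamma}$. This is tight for every system of threshold sets, and it is attained by a randomized polynomial-time algorithm that does not know $\gamma$. In particular, weighted multi-cover and weighted set cover have the same hereditary integrality gap, up to a universal constant, on every set system. For LPWAN gateway placement in the plane we obtain a constant price-of-fair-sharing under any law by which reception decays with distance. The price remains constant when packet losses are correlated through a common cause.
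\end{abstract}

\section{Introduction}

A cost allocation has the \emph{core property} if no group of users is charged more than it would spend on serving itself. How much of the cost such an allocation can recover is well understood for set cover and facility location. There, by the work of Deng, Ibaraki, \& Nagamochi \cite{DIN} and Goemans \& Skutella \cite{GS}, the loss equals the integrality gap of the natural LP relaxation. Every structural theorem on set cover gaps is therefore also a theorem on fair sharing.

Much less is known when facilities make partial, real-valued contributions towards the requirement of a user. Aarts, Dentes, Wu, \& Shmoys \cite{ADWS} studied these \emph{covering integer programs} (CIPs) as a model for sharing the gateways of a low-power wide-area network (LPWAN). They proved that dual solutions of the LP with knapsack-cover inequalities induce allocations with the core property. With the rounding algorithms of \cite{CFLP,KY}, this bounds the \emph{price-of-fair-sharing} by $\Gamma$ and by $\bigO{1+\log\Delta}$, where each user can draw on at most $\Gamma$ facilities and each facility reaches at most $\Delta$ users. In a radio model every gateway hears every device with positive probability, so both bounds grow with the network. Nevertheless, the experiments in \cite{ADWS} recover about 93\% of the cost. What property of a CIP, if not sparsity, makes fair sharing cheap?

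Our main result is that it suffices to look at the rankings. Call the set of facilities whose contribution to a given user is at least a given value a \emph{threshold set}. If all set cover instances formed from threshold sets have integrality gap at most $\gamma$, then the CIP has price-of-fair-sharing and knapsack-cover integrality gap $\bigO{\gamma}$. The sizes of the contributions and requirements cost only a universal constant. The hypothesis is purely existential, yet the conclusion is algorithmic. Moreover, the same algorithm is within a constant of the best possible price on every class of CIPs that is closed under deleting users and changing costs.

Earlier transfers from set cover to richer covering problems needed additional structure. Chekuri, Clarkson, \& Har-Peled \cite{CCH} observed that $\varepsilon$-net bounds do not extend directly to multi-cover, and matched them in geometric settings using shallow cuttings. Bansal \& Pruhs \cite{BP} treated weighted multi-cover for systems of low shallow cell complexity by extending the quasi-uniform sampling of \cite{Var,CGKS}. Chakrabarty, Grant, \& K\"onemann \cite{CGK} treated CIPs in which all nonzero contributions of a facility are equal. They assumed rounding algorithms both for a multi-cover problem and for a ``priority'' cover problem, whose constraints are our threshold sets. Our theorem applies to all nonnegative matrices and assumes nothing about multi-cover or cell complexity. To our knowledge it is new even for $0/1$ matrices with integer requirements.

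For LPWANs in the plane the threshold sets are disks, so the price-of-fair-sharing is bounded independently of the size of the network. We also relax the assumption, made in \cite{ADWS}, that links fail independently. The resulting model is no longer a CIP, but its price is still constant.

\section{Wireless coverage and threshold sets}

Let $\users$ be a set of $m$ users and $\facs$ a set of $n$ facilities. Facility $i$ has cost $c_i\ge0$ and contributes $a_{ij}\ge0$ to user $j$, whose requirement is $r_j>0$. For a vector $v$ and a set $X$ we write $v(X)=\sum_{i\in X}v_i$. A set $X\subseteq\facs$ \emph{serves} $j$ if $\sum_{i\in X}a_{ij}\ge r_j$, and we assume that $\facs$ serves everyone. The CIP $(\bfA,r,c)$ asks for a cheapest set that serves all users.

In LoRaWAN a packet is lost only if every gateway misses it. If gateway $i$ receives a packet from $j$ with probability $\rho_{ij}<1$, independently of the other gateways, then a bound on the loss rate is a covering constraint with $a_{ij}=-\ln(1-\rho_{ij})$; see \cite{ADWS}.

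A \emph{set system} $\cH$ is a family of nonempty subsets of $\facs$, called \emph{ranges}. Its set cover instance has one user for each range $R$, and $X$ serves that user if $X\cap R\neq\emptyset$. The \emph{threshold system} of $\bfA$ is
\[
\cH(\bfA)=\bigl\{\,\{i: a_{ij}\ge t\}\ :\ j\in\users,\ t>0\,\bigr\}\setminus\{\emptyset\}.
\]
It records only how each user orders the facilities that she can use.

\section{Cost-sharing and knapsack-cover fundamentals}

Let $c^*_J$ be the minimum cost of serving $J\subseteq\users$. Cost-shares $\xi\ge0$ have the core property if $\xi(J)\le c^*_J$ for all $J$. Equivalently,
\begin{equation}\label{eq:core}
\sum_{j\text{ served by }Y}\xi_j\ \le\ c(Y)\qquad\forall\,Y\subseteq\facs .
\end{equation}
Let $\rev(J,c)$ be the largest value of $\xi(J)$ over such cost-shares. The price-of-fair-sharing of the instance with users $J$ is $c^*_J/\rev(J,c)$. The \emph{hereditary price} $\pi(\bfA,r)$ is the least $\pi\ge1$ such that
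\[
c^*_J\le\pi\cdot\rev(J,c)\qquad\text{for all }J\subseteq\users\text{ and all }c\ge0 .
\]
Charging only the user who is most expensive to serve shows that $\pi(\bfA,r)\le m$.

We write $\gamma(\cH)$ for the hereditary price of the set cover instance of $\cH$, and $\gamma(\bfA)=\gamma(\cH(\bfA))$. For set cover, (\ref{eq:core}) is equivalent to feasibility in the dual of the natural LP \cite{DIN}. Thus $\gamma(\cH)$ is the \emph{hereditary integrality gap}: the largest gap over all subfamilies of $\cH$ and all costs.

We use the knapsack-cover inequalities of Carr \textit{et al.} \cite{CFLP} in normalized form. If $S\subseteq\facs$ does not serve $j$, put $r^S_j=r_j-\sum_{i\in S}a_{ij}$ and define the vector $b^S_j$ by
\[
b^S_{ij}=\min\{1,\,a_{ij}/r^S_j\}\ \text{ for } i\notin S,\qquad b^S_{ij}=0\ \text{ for } i\in S .
\]
Then $S\cup Y$ serves $j$ if and only if $b^S_j(Y)\ge1$. The knapsack-cover LP (KC-LP) of the instance that remains after opening $S$ is
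\[
\LP(S)=\min\bigl\{c\cdot x:\ x\ge0,\ \ b^T_j\cdot x\ge1\text{ for all }T\supseteq S\text{ and } j\text{ not served by }T\bigr\}.
\]
We rely on two known facts.
\begin{itemize}
\item[(F1)] Every feasible solution of the KC-LP dual induces cost-shares that have the core property and sum to its objective value \cite[Theorem 1]{ADWS}.
\item[(F2)] For rational data, feasible primal and dual KC-LP solutions within a factor $2$ of the optimum can be found in polynomial time \cite{CFLP,CQ}.
\end{itemize}
Statements about running time concern rational data. All other statements hold for real data, with exact LP optima in place of (F2).

\section{Threshold sets control the price}

Our algorithm samples from an LP solution, solves the residual LP, and repeats (Algorithm~\ref{alg:main}). Iterated LP sampling has been used before, for example for piercing rectangles \cite{Rect}; our contribution is its analysis for general CIPs. Throughout, $C=2^{32}$. We have not tried to optimize this constant.

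\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Iterated knapsack-cover sampling}\label{alg:main}
\KwIn{$(\facs,\users,\bfA,r,c)$}
$\xi\gets$ cost-shares induced by a KC-LP dual solution of value at least $\LP(\emptyset)/2$\;
\For{each power of two $\lambda$ with $1\le\lambda\le2^{22}m$}{
  $X_\lambda\gets\emptyset$\;
  \While{some user is not served by $X_\lambda$}{
    $x\gets$ a feasible solution of $\LP(X_\lambda)$ with $c\cdot x\le2\,\LP(X_\lambda)$\;
    add each $i\notin X_\lambda$ to $X_\lambda$ independently with probability $\min\{1,\lambda x_i\}$\;
  }
}
\Return{the cheapest set $X$ among the $X_\lambda$, and $\xi$}
\end{algorithm}

The set $X$ serves all users. By (F1), $\xi$ has the core property and $\xi(\users)\le\LP(\emptyset)$. In each round $x(\facs\setminus X_\lambda)\ge1$, so a new facility is opened with probability at least $1-1/e$. The expected number of rounds for each $\lambda$ is therefore at most $2n$, and the expected running time is polynomial.

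\begin{theorem}\label{thm:main}
On every CIP, Algorithm~\ref{alg:main} satisfies
\[
\E[c(X)]\ \le\ C\,\gamma(\bfA)\,\xi(\users).
\]
Hence $\pi(\bfA,r)$ and the integrality gap of the KC-LP are at most $C\gamma(\bfA)$. More generally, if $\tA\le\bfA\le\kappa\tA$ entrywise for a nonnegative matrix $\tA$ and some $\kappa\ge1$, then these statements hold with $\kappa\gamma(\tA)$ in place of $\gamma(\bfA)$.
\end{theorem}

The algorithm is not told $\tA$, $\kappa$, or $\gamma$. The bound is best possible for each set system separately.

\begin{corollary}\label{cor:tight}
For every set system $\cH$, the supremum of $\pi(\bfA,r)$ over all CIPs with $\cH(\bfA)\subseteq\cH$ lies between $\gamma(\cH)$ and $C\gamma(\cH)$.
\end{corollary}
The lower bound holds because the set cover instance of $\cH$ is one of these CIPs. The next corollary is the case of multi-cover, where the demands are arbitrary and each facility can be bought only once.

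\begin{corollary}\label{cor:multi}
For every set system $\cH$, every $x\in[0,1]^\facs$, and every $c\ge0$, there is a set $X\subseteq\facs$ with $c(X)\le C\gamma(\cH)\,c\cdot x$ and
\[
|X\cap R|\ \ge\ \lfloor x(R)\rfloor\qquad\forall\,R\in\cH .
\]
\end{corollary}
\begin{proof}
For each range $R$ with $x(R)\ge1$, create a user with unit contributions on $R$ and requirement $\lfloor x(R)\rfloor$. Since $x(R\setminus T)\ge\lfloor x(R)\rfloor-|R\cap T|$ for all $T$, the vector $x$ is feasible for the KC-LP. Now apply Theorem~\ref{thm:main}. \qed
\end{proof}

Theorem~\ref{thm:main} contains the known bounds up to constant factors. The threshold sets of one user are nested, so only the smallest of those present in a set cover instance matters. Hence $\gamma(\bfA)\le1+\ln\Delta$ by \cite{Chv}, and $\gamma(\bfA)\le\Gamma$ because ranges have size at most $\Gamma$. This recovers the bounds of \cite{ADWS,CFLP,KY}. Inserting the set cover bound of \cite{CGKS} into Corollary~\ref{cor:multi} recovers the multi-cover bound of \cite{BP}. The theorem also applies where these tools give no constant. For instance, balanced $0/1$ matrices have $\gamma=1$ \cite{FHO}, although they can be dense and have quadratically many shallow cells.

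A particular CIP may have a much smaller price than its threshold system. The algorithm exploits this automatically.

\begin{theorem}\label{thm:instance}
On every CIP, Algorithm~\ref{alg:main} satisfies $\E[c(X)]\le C\,\pi(\bfA,r)\,\xi(\users)$.
\end{theorem}

Both theorems are proved in the next two sections. We first show that a small hereditary price forces the failures of an independent random sample to be concentrated on a small part of the facilities. For set cover, this concerns only ranges that the sample misses entirely. We then amplify it to all ranges that the sample hits too rarely, at every scale at once, and integrate over the thresholds of each user.

\section{Cost recovery and random samples}

For $p\in[0,1]^V$, a \emph{$p$-sample} is a random subset of $V$ that contains each $i$ independently with probability $p_i$. In the next definition, $f_i$ can be read as the blame that facility $i$ takes for the users left unserved.

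\begin{definition}\label{def:acc}
The pair $(\bfA,r)$ is \emph{$\theta$-accountable} if the following holds for every $S\subseteq\facs$ and every $p\in[0,1]^V$, where $V=\facs\setminus S$. There is a random vector $f\in[0,1]^V$, jointly distributed with a $p$-sample $W$, such that $\E[f_i]\le1/16$ for all $i\in V$ and, almost surely,
\begin{equation}\label{eq:acc}
\sum_{i\in V}b^S_{ij}\,p_i\,(1-f_i)\ \le\ \theta\qquad\text{for every }j\text{ not served by }S\cup W .
\end{equation}
\end{definition}

The vector $f$ is never computed. It only certifies that the residual LP is cheap.

\begin{lemma}\label{lem:halve}
If $(\bfA,r)$ is $\theta$-accountable with $\theta\ge2$, and $\lambda\ge2\theta$, then $\E[c(X_\lambda)]\le4\lambda\,\LP(\emptyset)$.
\end{lemma}
\begin{proof}
Consider a round that starts from the set $X_0$ and uses the solution $x$. Let $S=X_0\cup\{i:\lambda x_i\ge1\}$ and $V=\facs\setminus S$, and let $p_i=\lambda x_i$ on $V$. The round ends with $S\cup W$, where $W$ is a $p$-sample. Take $f$ from Definition~\ref{def:acc}, and set $x'_i=4x_if_i$ on $V$ and $x'_i=0$ on $S$. Note that $x'_i\le4/\lambda\le1$.

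We claim that $x'$ is feasible for $\LP(S\cup W)$. Suppose that $T\supseteq S\cup W$ does not serve $j$. Since $b^S_j\cdot x\ge1$, inequality (\ref{eq:acc}) gives $b^S_j\cdot x'\ge4(1-\theta/\lambda)\ge2$. We also have $b^S_j(T)<1$, and $b^T_{ij}\ge b^S_{ij}$ for $i\notin T$. Therefore
\[
b^T_j\cdot x'\ \ge\ b^S_j\cdot x'-b^S_j(T)\ >\ 1 ,
\]
which proves the claim. It follows that $\E[\LP(S\cup W)]\le\frac14\,c\cdot x\le\frac12\LP(X_0)$. The expected cost of the round is at most $\lambda\,c\cdot x\le2\lambda\,\LP(X_0)$. Summing a geometric series over the rounds completes the proof. \qed
\end{proof}

We next derive accountability from the hereditary price. Fix $\varepsilon=2^{-17}$. The first step shows that the users whom a set $W$ serves with a large margin can all be served by a small fraction of $W$.

\begin{lemma}\label{lem:cert}
Let $\theta=2^{20}\pi(\bfA,r)$, let $S\subseteq\facs$, and let $W\subseteq\facs\setminus S$. Let $J$ be the set of users $j$ that are not served by $S$ and have $b^S_j(W)\ge\theta$. There is a random set $Z\subseteq W$ such that $S\cup Z$ always serves $J$, and $\Pr[i\in Z]\le\varepsilon$ for all $i$.
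\end{lemma}
\begin{proof}
By LP duality, as in \cite{CV}, it suffices to find for each $w\in\mathbb{R}^W_{\ge0}$ one set $Z\subseteq W$ such that $S\cup Z$ serves $J$ and $w(Z)\le\varepsilon\,w(W)$. Define costs $c$ to be $0$ on $S$, equal to $w$ on $W$, and $1+w(W)$ elsewhere.

Let $Y$ contain each element of $W$ independently with probability $4/\theta$. For $j\in J$, the variable $b^S_j(Y)$ has mean $\nu\ge4$ and variance at most $\nu$. By Chebyshev's inequality it is less than $1$ with probability at most $\nu/(\nu-1)^2<1/2$. Applying (\ref{eq:core}) to $S\cup Y$ and taking expectations gives $\frac12\rev(J,c)\le4w(W)/\theta$. Hence
\[
c^*_J\ \le\ 8\,\pi(\bfA,r)\,w(W)/\theta\ =\ \varepsilon\,w(W).
\]
An optimal solution for $J$ thus lies in $S\cup W$. Let $Z$ be its part in $W$. \qed
\end{proof}

The second step shows that a sparse subset of a sample says little about the rest of it. The counting is in the style of sample compression \cite{LW}. Resampling conditionally on a witness also appears in the proof by Mossel \textit{et al.} \cite{MNSZ} of the spread lemma of \cite{ALWZ}. Here we need a bound for every facility separately, and a single resampling does not give one: the many cheap facilities in $Z$ could encode the whole sample on a few expensive ones. We therefore resample in blocks of geometrically growing mass.

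\begin{lemma}\label{lem:resample}
Let $\mu$ be the law of a pair $(W,Z)$ in which $W$ is a $p$-sample of $V$, $Z\subseteq W$, and $\Pr[i\in Z]\le\varepsilon p_i$ for all $i$. Then a $p$-sample $W$ can be coupled with a pair $(W',Z')$ of law $\mu$ so that $Z'\subseteq W$ and the variables $q_i=\Pr[i\in W'\mid W]$ satisfy
\[
e_i:=\E\bigl[(p_i-q_i)_+\bigr]\ \le\ p_i/16\qquad\forall\,i\in V .
\]
\end{lemma}
\begin{proof}
We may assume that all $p_i$ are positive. The couplings with $Z'\subseteq W$ form a polytope. The law of $W$ is fixed, so each $e_i$ is a continuous convex function on this polytope. By the minimax theorem, it suffices to construct for each $w\in\mathbb{R}^V_{\ge0}$ a coupling with $w\cdot e\le w\cdot p/16$.

Number the elements so that $w_1\ge w_2\ge\cdots$, and let $P_i=p_1+\dots+p_i$. For $\ell\in\mathbb{Z}$ put
\[
K_\ell=\{i:P_i\le2^\ell\},\qquad B_\ell=K_\ell\setminus K_{\ell-1},\qquad \sigma_\ell(W,Z)=(W\setminus B_\ell,\ Z\cap K_\ell).
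\]

\smallskip\noindent\emph{The coupling.}
Start from a pair $(W,Z)$ of law $\mu$, and go through the nonempty blocks $B_\ell$ in increasing order of $\ell$. At step $\ell$, replace the current pair by a fresh draw from $\mu$ conditioned on $\sigma_\ell$ keeping its current value. Each step preserves the law $\mu$. Let $(W',Z')$ be the final pair.

On $B_\ell$, the first component changes only at step $\ell$, and the second component does not change at step $\ell$ or later. Just before step $\ell$, the restriction of the current pair to $B_\ell$ is therefore $(W\cap B_\ell,\,Z'\cap B_\ell)$. The second component always lies in the first, so $Z'\subseteq W$.

\smallskip\noindent\emph{One block.}
Fix $\ell$, and drop it from $B_\ell$, $K_\ell$, and $\sigma_\ell$. Let $\eta=1/64$. We show that
\begin{equation}\label{eq:block}
e(B)\ \le\ \eta\,2^\ell .
\end{equation}
For $i\in B$ let $g_i(s)=\mu(i\in W\mid\sigma=s)$. Given everything before step $\ell$, the probability that $i\in W'$ is $g_i$ evaluated at the current value of $\sigma$. So $q_i$ is a conditional expectation of that quantity, and Jensen's inequality gives $e_i\le\E_\mu[(p_i-g_i(\sigma))_+]$. Let $D(s)=\{i\in B:g_i(s)<p_i\}$, with $D(s)=\emptyset$ if $s$ has probability zero. Then
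\begin{equation}\label{eq:deficit}
e(B)\ \le\ \E_\mu\bigl[\,p(D(\sigma))-|W\cap D(\sigma)|\,\bigr].
\end{equation}

For $T\subseteq K$ write $D_T=D(W\setminus B,\,T)$, and define
\[
\Phi(W)=\sum_{T\subseteq W\cap K}\varepsilon^{|T|}\exp\Bigl(\eta\bigl(p(D_T)-|W\cap D_T|\bigr)\Bigr).
\]
We have $D_T\subseteq B\setminus T$, because $Z\cap K=T$ forces $T\subseteq W$. Given $W\setminus B$, the set $D_T$ is fixed, and $W\cap D_T$ is independent of the event $T\subseteq W$. For a single element,
\[
\E\bigl[e^{\eta(p_i-\mathbf 1[i\in W])}\bigr]\ \le\ \exp\bigl(p_i(\eta-1+e^{-\eta})\bigr)\ \le\ e^{p_i\eta^2/2}.
\]
Since $p(K)\le2^\ell$, we obtain
\[
\E[\Phi]\ \le\ e^{p(B)\eta^2/2}\sum_{T\subseteq K}\ \prod_{i\in T}\varepsilon p_i\ \le\ \exp\bigl(2^\ell(\eta^2/2+\varepsilon)\bigr).
\]
Under $\mu$, the set $T=Z\cap K$ indexes a term of $\Phi(W)$, and for this term $D_T=D(\sigma)$. Take the logarithm of this term, and use (\ref{eq:deficit}) together with $\E[\ln\Phi]\le\ln\E[\Phi]$. This gives
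\[
\eta\,e(B)\ \le\ \E|Z\cap K|\,\ln(1/\varepsilon)+\ln\E[\Phi]\ \le\ 2^\ell\bigl(\varepsilon\ln(1/\varepsilon)+\varepsilon+\eta^2/2\bigr).
\]
As $\varepsilon\ln(1/\varepsilon)+\varepsilon\le16\varepsilon=\eta^2/2$, inequality (\ref{eq:block}) follows.

\smallskip\noindent\emph{All blocks.}
If $i\in B_\ell$, then $P_i>2^{\ell-1}$, so (\ref{eq:block}) gives
\[
e_1+\dots+e_i\ \le\ \eta\,2^{\ell+1}\ \le\ 4\eta P_i\ =\ P_i/16 .
\]
The weights $w_i$ are nonnegative and nonincreasing, so summation by parts yields $w\cdot e\le w\cdot p/16$. \qed
\end{proof}

\begin{lemma}\label{lem:acc}
Every pair $(\bfA,r)$ is $\theta$-accountable for $\theta=2^{20}\pi(\bfA,r)$.
\end{lemma}
\begin{proof}
Fix $S$ and $p$. Define $\mu$ by drawing a $p$-sample and then a subset of it from Lemma~\ref{lem:cert}. Take the coupling of Lemma~\ref{lem:resample}, and set $f_i=(1-q_i/p_i)_+$, with $f_i=0$ if $p_i=0$. Then $\E[f_i]\le1/16$ and $p_i(1-f_i)\le q_i$.

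Suppose that $S\cup W$ does not serve $j$. Since $Z'\subseteq W$, neither does $S\cup Z'$. The pair $(W',Z')$ has law $\mu$, so Lemma~\ref{lem:cert} forces $b^S_j(W')<\theta$. Hence
\[
\sum_{i\in V} b^S_{ij}\,p_i(1-f_i)\ \le\ \sum_{i\in V} b^S_{ij}\,q_i\ =\ \E\bigl[b^S_j(W')\mid W\bigr]\ \le\ \theta ,
\]
as required. \qed
\end{proof}

Read in the contrapositive, Lemma~\ref{lem:acc} is a lower bound on gaps. In this it is related to the recent $\varepsilon$-net lower bound of Hoshen \& Samotij \cite{HS} for a large class of linear hypergraphs.

\section{From set cover to real-valued coverage}

A user of a CIP may depend on one strong facility, or on very many weak ones. Covering each order of magnitude separately would lose a factor $\log n$. The next lemma handles all orders of magnitude with a single sample. To treat ranges that need about $k$ facilities, we split the sample into $k$ parts and let the parts vote on which facilities to blame. The probability of being blamed then falls exponentially in $k$, so it can be summed over the scales.

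\begin{lemma}\label{lem:scales}
Let $\cH$ be a set system, let $\theta=2^{20}\gamma(\cH)$, and let $p\in[0,1]^\facs$. There is a random set $M\subseteq\facs$, jointly distributed with a $p$-sample $W$, such that $\Pr[i\in M]\le1/16$ for all $i$ and, almost surely,
\begin{equation}\label{eq:scales}
p(R\setminus M)\ \le\ 64\,\theta\,\bigl(1+|R\cap W|\bigr)\qquad\forall\,R\in\cH .
\end{equation}
\end{lemma}
\begin{proof}
Fix a power of two $k\ge32$, and let $p'_i=1-(1-p_i)^{1/k}$. Bernoulli's inequality gives $p'_i\ge p_i/k$. For $s=1,\dots,k$ in turn, let $p^s$ be $0$ on $W_1\cup\dots\cup W_{s-1}$ and equal to $p'$ elsewhere. Using fresh randomness, draw a $p^s$-sample $W_s$ and a vector $f^s$ from Lemma~\ref{lem:acc}, applied to the set cover instance of $\cH$ with $S=\emptyset$.

The sets $W_s$ are disjoint. Their union $W$ is a $p$-sample, since each facility independently receives up to $k$ trials with success probability $p'_i$. For $i\notin W$ we have $p^s_i\ge p_i/k$. So (\ref{eq:acc}) implies, for every $R\in\cH$,
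\begin{equation}\label{eq:part}
\sum_{i\in R\setminus W}p_i\,(1-f^s_i)\ \le\ k\theta\qquad\text{whenever }R\cap W_s=\emptyset .
\end{equation}

Let $M_k=\{i:\sum_s f^s_i\ge k/4\}$. Given the earlier draws, $f^s_i$ has mean at most $1/16$. Since $2^u\le1+u$ on $[0,1]$, it follows that $\E[2^{\sum_sf^s_i}]\le(17/16)^k$. By Markov's inequality,
\[
\Pr[i\in M_k]\ \le\ (17/16)^k\,2^{-k/4}\ \le\ e^{-k/10}.
\]
Suppose that $|R\cap W|\le k/2$. By disjointness there is a set $G$ of $k/2$ indices $s$ with $R\cap W_s=\emptyset$. For $i\notin M_k$ we have $\sum_{s\in G}(1-f^s_i)\ge k/4$. Summing (\ref{eq:part}) over $G$ therefore shows that
\begin{equation}\label{eq:onescale}
p\bigl(R\setminus(W\cup M_k)\bigr)\ \le\ 2k\theta\qquad\text{whenever }|R\cap W|\le k/2 .
\end{equation}

The law of $W$ is the same for every $k$. We may thus draw $W$ once, and then draw each $M_k$ from its conditional law given $W$. Let $M$ be the union of the sets $M_k$. Then
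\[
\Pr[i\in M]\ \le\ e^{-3.2}+e^{-6.4}+e^{-12.8}+\cdots\ <\ 1/16 .
\]
Given a range $R$, put $N=|R\cap W|$, and let $k$ be the least power of two with $k\ge\max\{32,2N\}$. Then $k\le32+4N$, and (\ref{eq:onescale}) gives
\[
p(R\setminus M)\ \le\ N+2\theta(32+4N)\ \le\ 64\,\theta\,(1+N).
\]
This is (\ref{eq:scales}). \qed
\end{proof}

\paragraph{Proof of Theorems \ref{thm:main} and \ref{thm:instance}.}
Let $\tA\le\bfA\le\kappa\tA$. We first show that $(\bfA,r)$ is $2^{27}\kappa\gamma(\tA)$-accountable. Fix $S$ and $p\in[0,1]^V$, where $V=\facs\setminus S$, and extend $p$ by zero on $S$. Apply Lemma~\ref{lem:scales} to $\cH(\tA)$, with $\theta=2^{20}\gamma(\tA)$, and let $f$ be the indicator vector of $M\cap V$.

Let $j$ be a user not served by $S\cup W$. For $0<t\le1$, the set $R_t=\{i:\tilde a_{ij}\ge t\,r^S_j\}$ is empty or belongs to $\cH(\tA)$, so it satisfies (\ref{eq:scales}). For $i\in V$, the number
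\[
\tilde b_i=\int_0^1\mathbf 1[i\in R_t]\,dt=\min\{1,\,\tilde a_{ij}/r^S_j\}
\]
satisfies $\tilde b_i\le b^S_{ij}\le\kappa\tilde b_i$. In particular, $\tilde b(W)<1$. Integrating (\ref{eq:scales}) over $t$, a continuous form of the grouping and scaling used in \cite{CGK}, gives
\begin{equation}\label{eq:layer}
\sum_{i\in V\setminus M}b^S_{ij}\,p_i\ \le\ \kappa\int_0^1p(R_t\setminus M)\,dt\ \le\ 64\kappa\theta\,\bigl(1+\tilde b(W)\bigr)\ \le\ 128\kappa\theta .
\end{equation}
This proves the claimed accountability.

Together with Lemma~\ref{lem:acc}, we conclude that $(\bfA,r)$ is $\theta^*$-accountable for
\[
\theta^*=\min\bigl\{2^{20}\pi(\bfA,r),\ 2^{27}\kappa\gamma(\tA)\bigr\}\ \le\ 2^{20}m .
\]
Algorithm~\ref{alg:main} therefore tries some $\lambda\in[2\theta^*,4\theta^*]$. By Lemma~\ref{lem:halve},
\[
\E[c(X)]\ \le\ 16\,\theta^*\,\LP(\emptyset)\ \le\ 32\,\theta^*\,\xi(\users).
\]
This gives the guarantees of both theorems and the bound on the integrality gap. Deleting users only shrinks the threshold system. The same inequality thus applies to every $J\subseteq\users$ and every $c\ge0$, so $\pi(\bfA,r)\le C\kappa\gamma(\tA)$. \hfill$\square$

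\section{An application to LoRaWAN coverage}

Place gateway $i$ at $v_i\in\mathbb{R}^2$ and user $j$ at $u_j\in\mathbb{R}^2$. Each gateway has one of $s$ \emph{types} $\tau(i)$, which may specify its height and hardware. We call a CIP \emph{$(s,\kappa)$-planar} if there are nonincreasing functions $\varphi_{j,\tau}\ge0$ such that
\[
\tilde a_{ij}:=\varphi_{j,\tau(i)}\bigl(\|u_j-v_i\|\bigr)\ \le\ a_{ij}\ \le\ \kappa\,\tilde a_{ij}\qquad\forall\,i,j .
\]
No smoothness or rate of decay is assumed, and each user may have her own decay functions. In the Hata model with log-normal shadowing described in \cite{ADWS}, the reception probability $\rho_{ij}$ is a nonincreasing function of distance once the device and the gateway type are fixed. The contributions $-\ln(1-\rho_{ij})$ then give an $(s,1)$-planar CIP. The parameter $\kappa$ allows for bounded but otherwise arbitrary effects of terrain on individual links.

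\begin{theorem}\label{thm:planar}
On $(s,\kappa)$-planar CIPs with arbitrary locations, costs, and requirements, Algorithm~\ref{alg:main} satisfies $\E[c(X)]\le\bigO{s\kappa}\,\xi(\users)$. Thus the price-of-fair-sharing is $\bigO{s\kappa}$, and the algorithm is an $\bigO{s\kappa}$-approximation for gateway placement.
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:planar}.}
Closed disks cut out $\bigO{Nk^2}$ nonempty subsets of size at most $k$ from any $N$ points in the plane \cite{CS}. Chan \textit{et al.} \cite{CGKS} prove that a set system has weighted set cover integrality gap $\bigO{1}$ if every $N$ of its elements carry $\bigO{Nk^{\bigO{1}}}$ traces of size $k$, for all $N$ and $k$. Hence there is an absolute constant $\gamma_0$ with $\gamma(\cH)\le\gamma_0$ for every system $\cH$ of points and disks.

Among the gateways of one type, a threshold set of $\tA$ is empty or consists of those in a closed disk centered at the user. Let $x$ be a fractional cover of some of the threshold sets. Assign each of these sets to a type on which it has $x$-mass at least $1/s$. The restriction of $sx$ to a type fractionally covers the disks assigned to that type. Rounding each type separately costs at most $s\gamma_0\,c\cdot x$ in total. So $\gamma(\tA)\le s\gamma_0$, and Theorem~\ref{thm:main} applies. \hfill$\square$

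\medskip
For disks, a constant could also be derived by combining the decomposition into thresholds in (\ref{eq:layer}) with the multi-cover algorithm of \cite{BP}. We have not found this consequence in the literature. Algorithm~\ref{alg:main} has the advantage that it needs only the measured matrix $\bfA$, and neither the locations nor the types.

\section{Cost-shares under correlated failures}

Independence of links is singled out in \cite{ADWS} as a strong assumption. Weather, local interference, or a badly oriented device can degrade all links of a user at once. The loss probability is then no longer a product over the gateways, and the model is no longer a CIP. Our bound survives in the following more general setting.

Give each user $j$ a nested family $\cC_j$ of ranges and a set $Q_j\subseteq\mathbb{R}_{\ge0}^{\cC_j}$. Say that $X$ serves $j$ if the vector of counts $(|X\cap R|)_{R\in\cC_j}$ lies in $Q_j$. We call the user \emph{rank-convex} if $Q_j$ is convex and closed under increasing coordinates. As before, we assume that $\facs$ serves everyone. The definitions of $c^*_J$ and $\rev(J,c)$, and the equivalence (\ref{eq:core}), are unchanged.

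\begin{theorem}\label{thm:convex}
Suppose that all users are rank-convex, and that $\cC_j\subseteq\cH$ for all $j$. Then $c^*_\users\le4C\gamma(\cH)\,\rev(\users,c)$ for all $c\ge0$.
\end{theorem}

\begin{corollary}\label{cor:corr}
Consider users and gateways in the plane, where each user requires an upper bound on her probability of packet loss. Suppose that the links of user $j$ are conditionally independent given an arbitrary random state $\zeta_j$. Suppose also that in each state their reception probabilities are less than $1$ and are a nonincreasing function of distance. Then the price-of-fair-sharing is bounded by an absolute constant.
\end{corollary}
\begin{proof}
Let $\cC_j$ consist of the nonempty sets of gateways in disks centered at $u_j$. In each state, monotonicity gives coefficients $\beta_R(\zeta_j)\ge0$ such that $-\ln(1-\rho_{ij}(\zeta_j))=\sum_{R\in\cC_j:\,i\in R}\beta_R(\zeta_j)$. The loss probability under $X$ is therefore
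\[
\E\Bigl[\exp\Bigl(-\sum_{R\in\cC_j}\beta_R(\zeta_j)\,|X\cap R|\Bigr)\Bigr].
\]
This is a convex, nonincreasing function of the counts, so $j$ is rank-convex. Apply Theorem~\ref{thm:convex} with $\gamma(\cH)\le\gamma_0$. \qed
\end{proof}

\paragraph{Proof of Theorem \ref{thm:convex}.}
By LP duality applied to (\ref{eq:core}), there are weights $z_Y\ge0$ on the sets $Y\subseteq\facs$ such that $\sum_Yz_Y\,c(Y)=\rev(\users,c)$ and the sets serving any one user have total weight at least $1$. Put $x_i=\sum_{Y\ni i}z_Y$ and $S=\{i:x_i\ge1/4\}$. Corollary~\ref{cor:multi}, applied to the vector with entries $\min\{1,4x_i\}$, gives a set $X$ with $c(X)\le4C\gamma(\cH)\,\rev(\users,c)$ and
\begin{equation}\label{eq:dominate}
|X\cap R|\ \ge\ |R\cap S|+\lfloor4\,x(R\setminus S)\rfloor\qquad\forall\,R\in\cH .
\end{equation}

We show that $X$ serves each user $j$. Let $R^*$ be the largest member of $\cC_j\cup\{\emptyset\}$ with $x(R^*\setminus S)<1/2$. The sets $Y$ that meet $R^*\setminus S$ have total weight less than $1/2$. So the sets that serve $j$ and avoid $R^*\setminus S$ have total weight at least $1/2$. Let $y$ be the $z$-weighted average of their indicator vectors. Then $y_i\le\min\{1,2x_i\}$ for all $i$, and $y$ vanishes on $R^*\setminus S$. By convexity, $(y(R))_{R\in\cC_j}\in Q_j$.

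Let $R\in\cC_j$. If $R\subseteq R^*$, then $y(R)\le|R\cap S|$. Otherwise $2x(R\setminus S)\ge1$, and
\[
y(R)\ \le\ |R\cap S|+2\,x(R\setminus S)\ \le\ |R\cap S|+\lfloor4\,x(R\setminus S)\rfloor .
\]
In both cases (\ref{eq:dominate}) gives $|X\cap R|\ge y(R)$. Since $Q_j$ is closed under increasing coordinates, $X$ serves $j$. \hfill$\square$

\medskip
Convexity cannot be dropped, even if all users share one ranking. For even $L$, take disjoint blocks $B_1,\dots,B_L$, where $B_\ell$ has $4^\ell$ facilities of cost $4^{-\ell}$ each. The nested ranges $R_\ell=B_1\cup\dots\cup B_\ell$ have $\gamma=1$. For each $I\subseteq\{1,\dots,L\}$ of size $L/2$, create a user who is served if $|X\cap R_\ell|\ge4^\ell$ for some $\ell\in I$. A set that serves everyone meets more than $L/2$ of these conditions. Meeting condition $\ell$ takes at least two thirds of $B_\ell$, so the cost is at least $L/3$. On the other hand, each user is served by at least half of the blocks, so averaging (\ref{eq:core}) over $Y=B_1,\dots,B_L$ bounds the revenue by $2$. The price is at least $L/6$.

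Two limitations remain. Theorem~\ref{thm:convex} is an existence result, and we make no claim about running time for general sets $Q_j$. Also, our constants are far too large to account numerically for the 93\% recovery observed in \cite{ADWS}; they show that the recoverable fraction stays bounded away from zero as a planar network grows. The best constant in Theorem~\ref{thm:main} is open.

\end{document}
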